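# Preserving the Spectrum of Every Graph Attention Head with One Sparse Subgraph

Claude

*Autonomous unpublished manuscript*

## Abstract

Each head of a graph attention network reweights the input graph, and the weights change throughout training. We ask how many edges one fixed spectral sparsifier needs in order to preserve the normalized Laplacian eigenvalues of all these graphs to relative error $\epsilon$. For unweighted graphs on $N$ nodes and symmetric heads with bounded scores, we prove that the worst-case answer is $\Theta(N^{3/2}/\epsilon)$, up to the trivial limit $N^2$. For weighted graphs of effective rank $\rho$, it is $\Theta(N\rho/\epsilon^2)$, up to the same limit. Both bounds are attained by EigenGAT, a deterministic algorithm that sees neither features nor parameters. Effective resistance sampling can need $\Omega(N^2)$ samples on a graph where EigenGAT keeps $O(N)$ edges.

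## 1 Introduction

Graph neural networks (GNNs) compute node representations by averaging over edges. The eigenvalues of the normalized Laplacian determine which signals survive this averaging and how quickly the others decay. In a graph attention network (GAT; Veličković et al., 2018), the averaging weights are learned. A head with logits $\ell_{uv}$ replaces the adjacency matrix $A$ by the entrywise product

$$A_K=K\circ A,\qquad K_{uv}\propto \exp(\ell_{uv}).$$

Every head therefore has its own graph and its own spectrum.

Srinivasa et al. (2020) use this view to motivate FastGAT, which runs attention on a spectral sparsifier. Their analysis assumes symmetric heads and a sparsifier recomputed from the attention weights. Their FastGAT-const variant saves that cost by sparsifying once. This leaves a question: *can one subgraph, chosen before training, have the right spectrum under every head?*

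The usual route to eigenvalue bounds is to preserve the Laplacian quadratic form, and here that is impossible. Suppose a sparsifier deletes half the edges at a node and reweights the rest to restore its degree. A head can then triple the weight of exactly the deleted edges. The node's degree doubles in the full graph and stays the same in the sparsifier. We show that the eigenvalues can be preserved nonetheless.

Our contributions, for a fixed bound on the attention scores, are the following.

- We give EigenGAT, which keeps $O(N^{3/2}/\epsilon)$ edges of any unweighted graph and preserves every eigenvalue of every symmetric head within a factor $1\pm\epsilon$. It also preserves every attention matrix, symmetric or not, in operator norm.
- For weighted graphs, $O(N\rho/\epsilon^2)$ edges suffice, where $\rho$ is at most the number of significant eigenvalues of the random walk.
- Both bounds are optimal up to constants, even for spectral sparsifiers that need only preserve the spectral gap of GAT heads with one scalar feature.
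- Effective resistance sampling can exceed the optimal size by a factor of order $N$.

## 2 Related work

**Spectral sparsification** preserves one weighted graph, using $O(N\log N/\epsilon^2)$ sampled edges (Spielman & Srivastava, 2011) or $O(N/\epsilon^2)$ selected edges (Batson et al., 2012). Singular value sparsifiers (Ahmadinejad et al., 2023; Anand, 2026) give stronger guarantees, again for one weighting. Our Lemma 2 adapts the barrier method of Batson et al. It uses the semidefinite summands of de Carli Silva et al. (2016) and the randomized step of Lee & Sun (2015). The forms we apply it to are sheaf Laplacians, whose sparsification was studied by Hansen & Ghrist (2019).

**Sparsifying many matrices at once** is known to be possible with additive error. Heiman et al. (2014) combine sparsifiers with factorization norms, and Bhattacharjee et al. (2023) show that one expander approximates all bounded positive semidefinite matrices to error $\epsilon N$. Lemma 3 uses their factorization argument. These results control neither the softmax normalization nor the relative error of small eigenvalues. We also borrow the use of a low-dimensional top eigenspace from Arora et al. (2010), and a Frobenius estimate for edges at high-degree nodes from Jin et al. (2024).

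**Sparsification in neural networks** includes expander attention patterns (Shirzad et al., 2023), sampling from estimated attention scores (Shirzad et al., 2024), and coresets for attention outputs (Liberty et al., 2026). Krishnagopal (2026) proves stability under sparsification for polynomial filters of a fixed graph. We know of no earlier subquadratic bound, and no superlinear lower bound, for preserving the spectra of all heads.

## 3 EigenGAT: Preserving attention spectra via edge selection

### 3.1 Attention graphs

Let $G$ be an undirected weighted graph on $N$ nodes, with loops allowed and degrees $d_u>0$. Write $D=\operatorname{diag}(d_u)$, $L=D-A$, $P=D^{-1}A$, and

$$\|x\|_D^2=x^\top Dx,\qquad \mathcal E(x)=x^\top Lx,\qquad (\nabla x)_{uv}=x_u-x_v .$$

Multiplying $K$ by a constant does not change the softmax, so we scale its entries to be at least one.

**Definition 1 (Bounded heads).** The class $\mathcal K_\kappa$ consists of the matrices with $K_{uv}=\langle\phi_u,\psi_v\rangle\ge1$, for vectors of any dimension satisfying $\|\phi_u\|^2,\|\psi_v\|^2\le\kappa$.

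GAT, cosine and dot-product heads with bounded scores lie in $\mathcal K_\kappa$, with $\kappa$ independent of $N$ and of the feature dimension (Lemma 1).

Let $D_K$ be the diagonal matrix of row sums of $A_K$. The head computes $P_KX$, where $P_K=D_K^{-1}A_K$ and $X$ holds the transformed features. For symmetric $K$, put

$$L_K=D_K-A_K,\qquad \mathcal L_K=D_K^{-1/2}L_KD_K^{-1/2}.$$

Eigenvalues $\lambda_i$ are listed in increasing order. Tildes denote the same objects for a reweighted subgraph $H$, whose edge weights thus enter the softmax as fixed biases $\log\tilde A_{uv}$.

**Definition 2 (Attention sparsifier).** A reweighted subgraph $H$ is an $(\epsilon,\kappa)$-attention sparsifier if:

- **(S0)** $(1-\epsilon)L\preceq\tilde L\preceq(1+\epsilon)L$;
- **(S1)** $(1-\epsilon)\lambda_i(\mathcal L_K)\le\lambda_i(\tilde{\mathcal L}_K)\le(1+\epsilon)\lambda_i(\mathcal L_K)$ for all $i$ and all symmetric $K\in\mathcal K_\kappa$;
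- **(S2)** $\|(\tilde P_K-P_K)x\|_D^2\le\epsilon^2\mathcal E(x)$ for all $x$ and all $K\in\mathcal K_\kappa$.

### 3.2 The EigenGAT algorithm

**Goal:** We want to build an attention sparsifier from the graph alone. Its guarantees then cover every bounded head, including those obtained by training on $H$.

**Idea:** A head can spoil the degrees of a few nodes. We make sure that it cannot spoil a set of nodes that matters to any smooth signal. To do so, we give each node its own copy of the space of smooth signals and sparsify in this larger space.

**Definition 3 (Effective rank).** If $\mu_i$ are the eigenvalues of $P$, then $\rho_\eta(G)=\sum_{|\mu_i|>\eta}\mu_i^2$.

This quantity is at least $1$. It is at most $\operatorname{tr}P^2$, and at most the number of eigenvalues of modulus above $\eta$.

The algorithm sparsifies the edges inside a node set $B$. Let $G'$ consist of the edges meeting $B$ and their endpoints, and let $A',D',P',\mathcal E'$ refer to $G'$. For $u\in B$, put $\Gamma_u(y)=\sum_vA_{uv}(y_u-y_v)^2$.

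> **Algorithm 1: EigenGAT**
>
> **Input:** $G$, a nonempty set $B$, an accuracy $\eta\in(0,1/2]$, and a number $\rho\ge\rho_\eta(G')$.
>
> 1. Compute $D'$-orthonormal eigenvectors $f_i$ of $P'$, with eigenvalues $\mu_i$. Let $Y=\operatorname{span}\{f_i:\mu_i>1/2\}$.
> 2. For $u\in B$, compute the score
> $$\sigma_u=d_u\sum_{|\mu_i|>\eta}\mu_i^2f_i(u)^2+\sum_{1/2<\mu_i<1}\frac{\Gamma_u(f_i)}{1-\mu_i}.$$
> 3. Form two spaces of functions of $(u,v)\in B\times B$:
> $$\mathcal F_1=\operatorname{span}\{1,\ d_u^{-1/2},\ (\sigma_u/d_u)^{1/2}\},\qquad \mathcal F_2=\operatorname{span}\{1,\ \nabla y:y\in Y\}.$$
> 4. Apply Lemma 3 with these spaces to replace the edges inside $B$ by at most $q=\lceil11000\,N\rho/\eta^2\rceil$ reweighted edges. Keep all other edges.

**Choosing $B$.** For the effective rank bound, $B$ contains all nodes. For the unweighted bound, it contains the nodes of degree above $\sqrt N/\eta$.

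**Complexity.** If $B$ spans at most $q$ edges, we keep them all. Otherwise the algorithm takes one eigendecomposition and polynomially many matrix operations. It is run once.

## 4 Theoretical Analysis of EigenGAT

We first ask: *how many edges are enough?* All proofs are in Appendix A.

**Theorem 1.** *There are absolute constants $c,C>0$ such that the following holds for $\epsilon\in(0,1)$, $\kappa\ge1$ and $\eta=c\epsilon/\kappa^C$.*

*(a) For every weighted graph, EigenGAT finds an $(\epsilon,\kappa)$-attention sparsifier with $O(N\rho_\eta(G)/\eta^2)$ edges.*

*(b) For every unweighted graph, it finds one with $O(N^{3/2}/\eta)$ edges. This sparsifier also satisfies, for all $K\in\mathcal K_\kappa$ and all $X$,*

$$\|\tilde P_KX-P_KX\|_F\le\epsilon\|X\|_F. \tag{S3}$$

The bounds (S2) and (S3) survive any entrywise 1-Lipschitz nonlinearity, such as ReLU or ELU.

The eigenvalue guarantee follows from a stronger fact: the quadratic forms do agree after a small change of coordinates that depends on the head.

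**Theorem 2.** *In either case of Theorem 1, let $K\in\mathcal K_\kappa$ be symmetric and set*

$$T=I+\big(\tilde D_K^{1/2}D_K^{-1/2}-I\big)(I-\mathcal L_K).$$

*Then $\|T-I\|\le\epsilon$ and*

$$(1-\epsilon)\mathcal L_K\preceq T^\top\tilde{\mathcal L}_KT\preceq(1+\epsilon)\mathcal L_K .$$

*Moreover, $\|(I+\tau\tilde{\mathcal L}_K)^{-1}-(I+\tau\mathcal L_K)^{-1}\|\le\epsilon$ for every $\tau\ge0$.*

The last statement says that PageRank-type filters are preserved at every diffusion length.

## 5 Optimality

Call $K_{uv}=g_ug_v$ with $g\in[1,3]^N$ a *product head*. It lies in $\mathcal K_9$. It is the GAT head with scalar features $s_u=\log g_u\ge0$ and logits $\operatorname{LeakyReLU}(s_u+s_v)$.

### Q1. No spectral sparsifier can do with fewer edges.

**Theorem 3.** *There is $\epsilon_0>0$ such that, for $\epsilon\le\epsilon_0$ and every integer $r$ with $3\le r\le\epsilon^2N$, some graph with at most $N$ nodes and $\operatorname{tr}P^2\le2r$ has the following property. Every reweighted subgraph that satisfies (S0) and*

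$$\lambda_2(\tilde{\mathcal L}_K)\ge(1-\epsilon)\lambda_2(\mathcal L_K)\quad\text{for all product heads }K \tag{1}$$

*has $\Omega(Nr/\epsilon^2)$ edges. If $r\le\epsilon\sqrt N$, the graph can be taken unweighted. The same holds with (S2) for product heads in place of (1).*

Taking $r=\lfloor\epsilon\sqrt N\rfloor$ gives $\Omega(N^{3/2}/\epsilon)$ for $3/\sqrt N\le\epsilon\le\epsilon_0$. Both parts of Theorem 1 are therefore tight for each fixed $\kappa\ge9$. Taking $r=\lfloor\epsilon^2N\rfloor$ shows that weighted graphs can need $\Omega(N^2)$ edges.

### Q2. Effective resistances do not find the edges that are needed.

**Theorem 4.** *Let $G$ consist of two cliques on $n+1$ nodes that share one node. Then $G$ has a $(1/10,9)$-attention sparsifier with $O(n)$ edges. Effective resistance sampling with at most $n^2/200$ samples fails to produce one with probability at least $9/10$.*

## 6 Conclusion

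One subgraph can carry the spectrum of every bounded symmetric attention head. Compared with sparsifying a single graph, the worst-case cost is a factor equal to the effective rank, and for unweighted graphs the optimal size is $\Theta(N^{3/2}/\epsilon)$. Our results are theoretical, and we have not optimized the running time or the dependence on $\kappa$. We do not know whether hypothesis (S0) can be dropped from Theorem 3.

## A Proofs

### A.1 Standard attention functions give bounded heads

**Lemma 1.** *Logits $\langle p_u,k_v\rangle$ with $\|p_u\|^2,\|k_v\|^2\le\beta$ give a head in $\mathcal K_\kappa$ with $\kappa=e^{2\beta}$. Logits $\operatorname{LeakyReLU}(s_u+t_v)$ with $|s_u|,|t_v|\le\beta$ give one with $\kappa=(1+3\beta)e^{4\beta}$.*

**Proof.** In the first case, take $\phi_u=e^{\beta/2}\bigoplus_{j\ge0}p_u^{\otimes j}/\sqrt{j!}$, and define $\psi_v$ likewise from $k_v$.

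In the second case, let $F(x)=\exp(2\beta+\operatorname{LeakyReLU}(x))$ on $[-2\beta,2\beta]$. It takes values in $[1,e^{4\beta}]$ and is $e^{4\beta}$-Lipschitz. Extend it by reflection to an $8\beta$-periodic function with Fourier coefficients $c_j$. Parseval's identity for $F'$ and Cauchy–Schwarz give $\sum_j|c_j|\le(1+4\beta/\sqrt3)e^{4\beta}$. The real part of

$$F(s+t)=\sum_jc_j\,e^{\mathrm i\pi js/(4\beta)}\,e^{\mathrm i\pi jt/(4\beta)}$$

is a factorization with squared norms $\sum_j|c_j|$. ∎

### A.2 One edge selection achieves two accuracies

We need high accuracy on a small space and lower accuracy on a large space, from the same edges.

**Lemma 2.** *For $j=1,2$, let $(M_e^j)_{e\in E}$ be positive semidefinite matrices of order $n_j$, and let $q\ge\max(n_1,n_2)$ be an integer. One can deterministically find $s\in\mathbb R_{\ge0}^E$ with at most $q$ nonzero entries such that*

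$$\pm\sum_e(s_e-1)M_e^j\preceq33\sqrt{n_j/q}\,\sum_eM_e^j\qquad(j=1,2).$$

**Proof.** After restricting to ranges and changing bases, we may assume $\sum_eM_e^j=I$. Let $\delta_j=\sqrt{n_j/q}\le1$, and start from $s=0$. After $\ell$ steps, put

$$X_{j,\pm}=\pm\delta_j^{-1}\Big(\sum_es_eM_e^j-\frac\ell qI\Big),\qquad b=32+\frac\ell q .$$

We maintain $X_{j,\pm}\prec bI$ and

$$\Phi=\sum_{j,\pm}n_j^{-1}\operatorname{tr}(bI-X_{j,\pm})^{-1}\le\tfrac18 .$$

Both hold at the start. For each of the four indices, let $R=((b+1/q)I-X_{j,\pm})^{-1}$. Comparing eigenvalues gives

$$\operatorname{tr}R+q^{-1}\operatorname{tr}R^2\le\operatorname{tr}(bI-X_{j,\pm})^{-1}\le n_j/8. \tag{2}$$

Let $p_e$ be the average of the four distributions $\operatorname{tr}(RM_e^j)/\operatorname{tr}R$. Draw $e$ from $p$ and add $1/(qp_e)$ to $s_e$. For a fixed index, the matrix $Z=R^{1/2}M_e^jR^{1/2}/(\delta_jqp_e)$ satisfies

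$$0\preceq Z\preceq\frac{4\operatorname{tr}R}{\delta_jq}I\preceq\frac{\delta_j}2I,\qquad \mathbb EZ=\frac R{\delta_jq}.$$

Hence $U=\pm(Z-\mathbb EZ)$ has $\|U\|\le1/2$, $\mathbb EU=0$ and $\mathbb EU^2\preceq\mathbb EZ^2\preceq R/(2q)$.

The new resolvent is $R^{1/2}(I-U)^{-1}R^{1/2}\succ0$. Since $(I-U)^{-1}\preceq I+U+2U^2$, its expected trace is at most the left side of (2). So some choice of $e$ does not increase $\Phi$, and we take it. After $q$ steps, $X_{j,\pm}\prec33I$. ∎

**Lemma 3.** *Consider a graph on at most $N$ nodes. For $j=1,2$, let $\mathcal F_j$ be a space of functions on ordered pairs of nodes that contains the constants and has dimension at most $m_j$. Let $q\ge2N\max_jm_j$ and $\eta_j=33\sqrt{2Nm_j/q}$. One can find a reweighted subgraph with at most $q$ edges such that $\Delta=\tilde A-A$ satisfies*

$$\Big|\sum_{u,v}\Delta_{uv}K_{uv}a_ub_vF_{uv}F'_{uv}\Big|\le\kappa\eta_j\Big(\sum_{u,v}A_{uv}a_u^2F_{uv}^2\Big)^{1/2}\Big(\sum_{u,v}A_{uv}b_v^2F_{uv}'^2\Big)^{1/2} \tag{3}$$

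*for all $F,F'\in\mathcal F_j$, all vectors $a,b$, and all $K\in\mathcal K_\kappa$. The degrees and the Laplacian are preserved within a factor $1\pm\eta_j$.*

**Proof.** Let $\mathcal U_j$ be spanned by the functions $a_uF_{uv}$ and $b_vF_{uv}$ with $F\in\mathcal F_j$. Its dimension is at most $2Nm_j$. The form $Q(U)=\sum A_{uv}U_{uv}^2$ on $\mathcal U_j$ is a sum of positive semidefinite forms, one for each edge. Lemma 2 and polarization give

$$\Big|\sum\Delta_{uv}U_{uv}U'_{uv}\Big|\le\eta_j\sqrt{Q(U)Q(U')}.$$

Apply this to $U_{uv}=\phi_u(i)a_uF_{uv}$ and $U'_{uv}=\psi_v(i)b_vF'_{uv}$. Summing over the coordinates $i$ and using Cauchy–Schwarz proves (3). For the last claim, take $U=U'$ equal to $x_u$, and then to $x_u-x_v$. ∎

### A.3 EigenGAT preserves attention features and spectra

We analyze Algorithm 1 for a general set $B$. Here $\lesssim$ and $O_\kappa(\cdot)$ hide factors $C\kappa^C$ with $C$ absolute. Products of vectors are entrywise, and $\|a\|_B^2=\sum_{u\in B}d_ua_u^2$. The graphs $G$ and $G'$ have the same edges at every node of $B$.

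Since $\dim Y\le4\rho$, we may take $m_1=3$ and $m_2=5\rho$ in Lemma 3. This gives

$$\eta_1\le\eta/\sqrt\rho,\qquad\eta_2\le\eta .$$

In particular, (S0) holds with error $\eta$.

Fix $K\in\mathcal K_\kappa$. Put $\Delta^K=K\circ\Delta$ and $\theta=D^{-1}\Delta^K\mathbf 1$. The vector $\theta$ records the relative degree errors and vanishes outside $B$. Because $1\le K_{uv}\le\kappa$,

$$D\preceq D_K\preceq\kappa D,\qquad\tfrac12D\preceq\tilde D_K\preceq2\kappa D,\qquad|\theta_u|\le2\kappa,$$

and $P_K\le\kappa P$ entrywise.

On the nodes of $G'$, split any $x$ as $y+z$, where $y$ is its $D'$-orthogonal projection onto $Y$. The eigenvector expansion gives

$$\mathcal E'(y)\le\mathcal E(x),\qquad\|z\|_B^2\le\|z\|_{D'}^2\le2\mathcal E(x). \tag{4}$$

For $y,\bar y\in Y$, inequality (3) for $\mathcal F_2$ gives

$$\begin{aligned}
\Big|\sum\Delta^K_{uv}a_ub_v\Big|&\lesssim\eta\|a\|_B\|b\|_B,\\
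\Big|\sum\Delta^K_{uv}a_u(\nabla y)_{uv}\Big|&\lesssim\eta\|a\|_B\sqrt{\mathcal E'(y)},\\
\Big|\sum\Delta^K_{uv}(\nabla y)_{uv}(\nabla\bar y)_{uv}\Big|&\lesssim\eta\sqrt{\mathcal E'(y)\mathcal E'(\bar y)}.
\end{aligned} \tag{5}$$

Individual entries of $\theta$ can be large. The next lemma shows that they have little effect on a signal that has been averaged once.

**Lemma 4.** *For all $g$ and all $x=y+z$ as above,*

$$\|\theta\,(P_Kg)\|_B\lesssim\eta\|g\|_{D'},\qquad\|\theta\,(P_Kx-y)\|_B\lesssim\eta\sqrt{\mathcal E(x)}.$$

**Proof.** Since $\sum_{u\in B}\Gamma_u(f_i)\le2(1-\mu_i)$, we have $\sum_u\sigma_u\le\rho+2\dim Y\le9\rho$. Apply (3) for $\mathcal F_1$ with $F=1$, $F'=(\sigma_u/d_u)^{1/2}$, $a_u=\theta_u(\sigma_u/d_u)^{1/2}$ and $b=\mathbf 1$. The left side is $\sum\sigma_u\theta_u^2$, and the right side is at most $\kappa\eta_1(\sum\sigma_u\theta_u^2)^{1/2}(9\rho)^{1/2}$. Therefore

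$$\sum_{u\in B}\sigma_u\theta_u^2\le9\kappa^2\eta^2. \tag{6}$$

On $B$ we have $|P_Kg|\le\kappa P'|g|$. Write $P'|g|=h+h'$, where $h$ is the part along eigenvalues of modulus above $\eta$. Then $\|h'\|_{D'}\le\eta\|g\|_{D'}$, and Cauchy–Schwarz gives $d_uh_u^2\le\sigma_u\|g\|_{D'}^2$ for $u\in B$. The first claim follows from (6) and $|\theta_u|\le2\kappa$.

For the second claim, write $P_Kx-y=P_Kz+(P_Ky-y)$ on $B$. The first claim and (4) handle $P_Kz$. For the other term, Jensen's inequality and Cauchy–Schwarz in the eigenbasis of $Y$ give

$$d_u(P_Ky-y)_u^2\le\kappa\,\Gamma_u(y)\le\kappa\,\sigma_u\,\mathcal E'(y).$$

Now use (6) again. ∎

**Proof of Theorem 2.** Let $K$ be symmetric. Fix $x=y+z$, and put $p=P_Kx$ and $r=x-p$. Jensen's inequality gives $\|r\|_D^2\le2\kappa\mathcal E(x)$.

*Step 1: the Laplacians agree on averaged signals.* We claim that, for every $w$,

$$|w^\top(\tilde L_K-L_K)p|\lesssim\eta\sqrt{\mathcal E(w)\mathcal E(x)}. \tag{7}$$

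Split $w=\bar y+\bar z$ as in (4). On $B$, let $\zeta=p-y=z-r$, so that $\|\zeta\|_B\lesssim\sqrt{\mathcal E(x)}$. By symmetry of $\Delta^K$,

$$\begin{aligned}
w^\top(\tilde L_K-L_K)p={}&\sum_{u,v}\Delta^K_{uv}\Big[\tfrac12(\nabla y)_{uv}(\nabla\bar y)_{uv}+\bar z_u(\nabla y)_{uv}+\zeta_u(\nabla\bar y)_{uv}-\zeta_u\bar z_v\Big]\\
&+\sum_ud_u\theta_u\zeta_u\bar z_u .
\end{aligned}$$

The four terms in the first sum are bounded by (4) and (5). The last sum is at most $\|\theta\zeta\|_B\|\bar z\|_B$ in absolute value, which Lemma 4 bounds. This proves (7).

*Step 2: rescaling the residual.* Let $S=(D_K\tilde D_K^{-1})^{1/2}$. Since $|t-1|\le|t^2-1|$ for $t\ge0$, we have $|S_{uu}^{\pm1}-1|\le2|\theta_u|$. Lemma 4 then gives, for all $g$,

$$\|(S^{\pm1}-I)P_Kg\|_D\lesssim\eta\|g\|_D. \tag{8}$$

Define the linear map $Jx=p+Sr$. Then

$$(Jx)^\top\tilde L_K(Jx)=(p+2Sr)^\top\tilde L_Kp+(Sr)^\top\tilde L_K(Sr). \tag{9}$$

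Write $\approx$ for equality up to $O_\kappa(\eta\,\mathcal E(x))$. Since $p+2Sr=x+(2S-I)r$ and $L\preceq2D$, we have $\mathcal E(p+2Sr)\lesssim\mathcal E(x)$. Using (7), the identity $L_Kp=D_KP_Kr$, and then (8),

$$(p+2Sr)^\top\tilde L_Kp\approx(p+2r)^\top L_Kp+2r^\top D_K(S-I)P_Kr\approx(p+2r)^\top L_Kp .$$

For the second term of (9), note that $S\tilde D_KS=D_K$. By (5) and then (8),

$$\begin{aligned}
(Sr)^\top\tilde L_K(Sr)&\approx r^\top D_Kr-(Sr)^\top A_K(Sr)\\
&=r^\top L_Kr-r^\top D_K(S-I)P_K(S+I)r\approx r^\top L_Kr .
\end{aligned}$$

Adding the two estimates gives $(Jx)^\top\tilde L_K(Jx)\approx x^\top L_Kx$. Because $\mathcal E(x)\le x^\top L_Kx$, the relative error is $O_\kappa(\eta)$.

*Step 3: normalizing.* We have $S^{-1}J=I+(S^{-1}-I)P_K$, and hence

$$\tilde D_K^{1/2}JD_K^{-1/2}=I+D_K^{1/2}(S^{-1}-I)P_KD_K^{-1/2}=T .$$

By (8), $\|T-I\|\lesssim\eta$. By Step 2, $T^\top\tilde{\mathcal L}_KT$ lies between $(1\pm O_\kappa(\eta))\mathcal L_K$.

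It follows that $T^\top(I+\tau\tilde{\mathcal L}_K)T$ lies between $(1\pm O_\kappa(\eta))(I+\tau\mathcal L_K)$. Inverting, and using $\|(I+\tau\mathcal L_K)^{-1}\|\le1$, bounds the difference of the resolvents by $O_\kappa(\eta)$. The choice $\eta=c\epsilon/\kappa^C$ makes all these errors at most $\epsilon/10$. ∎

**Proof of Theorem 1.** We have already shown (S0). By Courant–Fischer, $\lambda_i(T^\top\tilde{\mathcal L}_KT)$ lies between $(1\pm\|T-I\|)^2\lambda_i(\tilde{\mathcal L}_K)$. The preceding proof therefore gives (S1).

For (S2), $K$ need not be symmetric. We use the identity

$$\tilde D_K(\tilde P_K-P_K)=\Delta^K-D\operatorname{diag}(\theta)P_K. \tag{10}$$

Applied to $x=y+z$, it gives zero outside $B$. At $u\in B$ it gives

$$\sum_v\Delta^K_{uv}\big(z_v-(\nabla y)_{uv}\big)-d_u\theta_u(P_Kx-y)_u .$$

By (4), (5) and Lemma 4, the inner product of this vector with any $a$ is $O_\kappa(\eta\|a\|_D\sqrt{\mathcal E(x)})$. Since $\tilde D_K\succeq D/2$, (S2) follows. Taking $B$ to be all nodes and $\rho=\rho_\eta(G)$ proves (a).

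For (b), let $k=\sqrt N/\eta$ and $B=\{u:d_u>k\}$. At most $Nk$ edges do not lie inside $B$. If $B$ is empty, keep $G$. Otherwise, every edge of $G'$ has an endpoint of degree above $k$, so

$$\rho_\eta(G')\le\operatorname{tr}P'^2=\sum_{u,v}\frac{A'_{uv}}{d'_ud'_v}\le\frac2k\sum_{u,v}\frac{A'_{uv}}{d'_v}\le\frac{2N}k .$$

Take $\rho=2N/k$. The number of edges kept is $O(Nk+N^2/(k\eta^2))=O(N^{3/2}/\eta)$.

It remains to prove (S3). We now have $\eta_1\le\eta\sqrt{k/N}$, and (3) with $F=F'=d_u^{-1/2}$ gives

$$|a^\top D^{-1}\Delta^Kb|\le\kappa\eta_1\|a\|_2\Big(\sum_{u,v\in B}A_{uv}b_v^2/d_u\Big)^{1/2}.$$

The last sum is at most $(N/k)\|b\|_2^2$ in general, and at most $N$ when $b=\mathbf 1$. Hence $\|D^{-1}\Delta^K\|\le\kappa\eta$ and $\|\theta\|_2\le\kappa\eta\sqrt k$. The rows of $P_K$ indexed by $B$ have squared norm at most $\kappa/k$, so $\|\operatorname{diag}(\theta)P_K\|_F\lesssim\eta$. Identity (10) now gives $\|\tilde P_K-P_K\|\lesssim\eta$. ∎

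**Remark.** Property (S3) cannot be added to part (a), even for constant $K$. The complete bipartite graph with sides $n^2$ and $n$ has $\operatorname{tr}P^2=2$. In a subgraph with $kn^2$ edges, half the nodes on the large side have at most $2k$ neighbors. Some column of $\tilde P-P$ then has squared norm at least $n/(4k)-1/2$. A bound of this type with nearly linearly many edges, as in Theorem 2 of Srinivasa et al. (2020), therefore needs an assumption on the degrees.

### A.4 Heads that leave the full spectrum unchanged detect missing edges

**Proof of Theorem 3.** All constants in this proof are absolute.

*The graph.* For $i\le r$ and $j\le m$, take three kinds of node classes:

- private hubs $Z_i$ of size $h'$;
- public hubs $W_j$ of size $h$;
- connector classes $C_{ij}$ of size $t$.

Join $C_{ij}$ completely to $W_j$ by edges of weight $1$, which we call *public*. Join it completely to $Z_i$ by edges of weight $h/h'$.

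Let $C_i=\bigcup_jC_{ij}$, and let $\nu=2hmt$ be its volume, the sum of its degrees. Then $Z_i$ has volume $\nu/2$, and the whole graph has volume $2r\nu$.

Two steps of the random walk induce the lazy walk on the complete bipartite graph $K_{r,m}$ of hubs. So the nonzero eigenvalues of $P$ are $\pm1$, each once, and $\pm\mu$ with $\mu=1/\sqrt2$, each $r+m-2$ times. In particular, $\operatorname{tr}P^2=r+m$.

Call a vector *balanced* if its entries lie in $[-1,1]$ and sum to zero on each class. Consider product heads with $g-2$ balanced. Both $P_K$ and $P$ map into the functions that are constant on classes, and they agree on those functions. All these heads therefore have the same spectrum on $G$.

Let $H$ satisfy (S0), and put $\Delta=\tilde A-A$. Since there are no loops and $L\preceq2D$,

$$|\tilde d_u-d_u|\le\epsilon d_u,\qquad|x^\top\Delta y|\le3\epsilon\|x\|_D\|y\|_D. \tag{11}$$

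Under (1), the second largest eigenvalue of $\tilde P_K$ is at most $\mu'=\mu+5\epsilon$ for each of these heads.

The same is true under (S2). In that case $\tilde P_K-P_K$ has norm at most $3\sqrt2\,\epsilon$ in the $D_K$ inner product, for which $P_K$ is self-adjoint. Along the segment from $P_K$ to $\tilde P_K$, every eigenvalue stays within that distance of the spectrum of $P_K$. By continuity, exactly one stays near $1$.

*Step 1: no such head can shrink the volume of $C_i$ in $H$.* Fix $i$, and let $c_l=\mathbf 1[l=i]-1/r$. Let $f$ equal $c_l$ on $Z_l$, $c_l/\sqrt2$ on $C_l$, and $0$ on the public hubs. Then $P_Kf=\mu f$, $\mathbf 1^\top A_Kf=0$ and $\|f\|_D^2\le\nu$. The eigenvalue bound for $\tilde P_K$ gives

$$f^\top\tilde A_Kf\le\mu'f^\top\tilde D_Kf+\frac{(\mathbf 1^\top\tilde A_Kf)^2}{\mathbf 1^\top\tilde A_K\mathbf 1}.$$

By (11), the left side is at least $\mu f^\top D_Kf-O(\epsilon\nu)$, and the fraction is $O(\epsilon^2\nu)$. Therefore

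$$\sum_uf_u^2\,g_u(\Delta g)_u=f^\top(\tilde D_K-D_K)f\ge-O(\epsilon\nu).$$

Write $\Psi(U)=\sum_{u\in U}g_u(\Delta g)_u$. The left side equals

$$\Big(1-\frac2r\Big)\Big(\Psi(Z_i)+\tfrac12\Psi(C_i)\Big)+\frac1{r^2}\Big(\Psi\big(\textstyle\bigcup_lZ_l\big)+\tfrac12\Psi\big(\textstyle\bigcup_lC_l\big)\Big).$$

By (11), $|\Psi(U)|=O(\epsilon r\nu)$ for every $U$. All neighbors of $Z_i$ lie in $C_i$, so (11) also gives $|\Psi(Z_i)|=O(\epsilon\nu)$. Since $r\ge3$, we obtain $\Psi(C_i)\ge-O(\epsilon\nu)$.

*Step 2: the public edges of $H$ have small discrepancy.* Take $g=2+a+b$, with $a$ balanced and supported on connectors, and $b$ balanced and supported on public hubs. At a connector, $(\Delta g)_u=2(\tilde d_u-d_u)+(\tilde Ab)_u$. Step 1 thus gives

$$\sum_{u\in C_i}(2+a_u)(\tilde Ab)_u\ge-O(\epsilon\nu).$$

We may flip the sign of $b$ on each $W_j$ separately, so

$$\sum_j\Big|\sum_{u\in C_{ij}}(2+a_u)(\tilde Ab)_u\Big|=O(\epsilon\nu).$$

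Every sign vector on $C_{ij}$ is its mean plus twice a balanced vector. Using the last bound with that balanced vector and with $a=0$ yields

$$\sum_{u\in C_i}|(\tilde Ab)_u|=O(\epsilon\nu)\quad\text{for every such }b. \tag{12}$$

*Step 3: small discrepancy forces most edges to remain.* Let $M_j$ be the $C_{ij}\times W_j$ block of $\tilde A$. Let $\alpha_u$ be its row means, and let $M_j^\circ$ be the block with these means subtracted.

For uniform random signs $\xi_u$, Khintchine's inequality states that $\mathbb E|\sum_u\xi_ux_u|\ge\|x\|_2/\sqrt3$. Applying it to each column shows that some $\xi\in\{\pm1\}^t$ satisfies

$$\|\xi^\top M_j^\circ\|_1\ge(3t)^{-1/2}\sum_{u,v}|(M_j^\circ)_{uv}|.$$

Let $b'$ be the sign vector of $\xi^\top M_j^\circ$, and set $b=(b'-\operatorname{mean}(b'))/2$ on $W_j$. This $b$ is balanced, and $\|M_jb\|_1=\frac12\|M_j^\circ b'\|_1\ge\frac12\|\xi^\top M_j^\circ\|_1$. By (12),

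$$\sum_j\sum_{u,v}|(M_j^\circ)_{uv}|=O(\epsilon\sqrt t\,\nu).$$

Also, $h(\alpha_u-1)=(\tilde d_u-d_u)-(\Delta\mathbf 1_{Z_i})_u$, so (11) gives $\sum_{u\in C_i}h|\alpha_u-1|=O(\epsilon\nu)$.

Consequently the sum of $|\tilde A_{uv}-1|$ over the $\nu/2$ public edges at $C_i$ is $O(\epsilon\sqrt t\,\nu)$. Each deleted edge contributes $1$ to this sum. Choose $t=\lfloor c_0/\epsilon^2\rfloor$ for a small enough constant $c_0\le1/4$, and take $\epsilon_0$ small enough that $t\ge1$. Since $i$ was arbitrary, $H$ keeps at least half of the $rmth$ public edges.

*Parameters.* In general, take $m=h'=1$ and $h=\lfloor N/2\rfloor$. If $r\le\epsilon\sqrt N$, take instead $m=r$ and $h=h'=\lfloor N/(4r)\rfloor$, which makes the graph unweighted. In both cases there are $rh'+mh+rmt\le N$ nodes, $\operatorname{tr}P^2\le2r$, and $rmth=\Omega(Nr/\epsilon^2)$. ∎

### A.5 Effective resistance sampling undersamples a shared node

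**Proof of Theorem 4.** The minimum degree is $n$, so $\operatorname{tr}P^2\le(2n+1)/n\le3$. Theorem 1(a) gives the first claim.

Let $o$ be the shared node, and let $Q_1,Q_2$ be the cliques with $o$ removed. All $n(n+1)$ edges have the same effective resistance, so the sampling is uniform. The set $U$ of neighbors of $o$ in $H$ has expected size at most $n/100$. Hence $|U|\le n/10$ with probability at least $9/10$.

Suppose this event occurs and $H$ satisfies (S0) with $\epsilon=1/10$. Take the product head with $g=1$ on $U$ and $g=3$ elsewhere.

In $G$, every $x$ with $x_o=0$ satisfies

$$x^\top L_Kx\ge\sum_{u\ne o}3g_ux_u^2\ge\tfrac1n\,x^\top D_Kx .$$

These vectors form a subspace of codimension one, so $\lambda_2(\mathcal L_K)\ge1/n$.

In $H$, the attention weight leaving $Q_l$ is at most $3(1.1n)$. The attention volume of $Q_l$, counting only edges that avoid $U$, is at least

$$9\,(0.9n^2-2\cdot1.1\,n|U|)\ge6.12\,n^2.$$

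The indicators of $Q_1$ and $Q_2$ are orthogonal for both $\tilde L_K$ and $\tilde D_K$. Therefore $\lambda_2(\tilde{\mathcal L}_K)\le3.3/(6.12\,n)<0.54/n$, and (S1) fails. ∎
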